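# A Lower Bound for the Exponentiated Gradient Method with Arbitrary Non-Negative Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Cevher proposed the exponentiated gradient (EG) method with Armijo line search for maximum-likelihood quantum state estimation. We ask how much a better choice of step sizes could gain. For every large dimension $d$ divisible by four, we construct a single estimation problem, with polynomially many rank-one measurement operators, on which *every* sequence of non-negative step sizes is slow. Started from the maximally mixed state, the first $\Omega(d/\log d)$ iterates have optimization error above $10^{-5}$ and are almost orthogonal to every minimizer. The steps may be unbounded, may increase the loss, and may be chosen with full knowledge of the problem. At this accuracy, Armijo line search matches the bound up to a factor $O(\log^2 d)$. For commuting measurement operators, $O(\log^2 d)$ iterations suffice with suitable step sizes.

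## 1 Introduction

### 1.1 Problem Formulation

Let $\mathcal D$ be the set of $d\times d$ density matrices, and let $M_1,\dots,M_n$ be non-zero positive semi-definite matrices. Maximum-likelihood (ML) quantum state estimation is the convex program

$$
f^\star:=\min_{\rho\in\mathcal D} f(\rho),\qquad f(\rho):=-\frac1n\sum_{i=1}^n\log\operatorname{Tr}(M_i\rho). \tag{1}
$$

We study the EG method [14] started from the maximally mixed state:

$$
\rho_0=I/d,\qquad \rho_{k+1}\propto\exp(\log\rho_k+\alpha_kG_k),\qquad G_k:=-f'(\rho_k)=\frac1n\sum_{i=1}^n\frac{M_i}{\operatorname{Tr}(M_i\rho_k)}. \tag{2}
$$

Armijo line search has parameters $\bar\alpha>0$ and $r,\tau\in(0,1)$. It takes as $\alpha_k$ the first of $\bar\alpha,r\bar\alpha,r^2\bar\alpha,\dots$ for which

$$
f(\rho_{k+1})\le f(\rho_k)-\tau\langle G_k,\rho_{k+1}-\rho_k\rangle. \tag{3}
$$

We want to know how many iterations (2) needs in the worst case when this rule is replaced by the best possible step sizes for the problem at hand.

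### 1.2 Motivation

Li and Cevher [6, 7] studied the asymptotic convergence of (2) with Armijo line search. On their tomography data, it was the fastest of the methods with a convergence guarantee [6]. They gave no iteration bound, and the comparison in [13] still lists the method as having only an asymptotic guarantee. The dependence on $d$ matters, because $d=2^q$ for $q$ qubits.

A very similar iteration is known to be fast. Lin, Cheng, and Li [8] replace $\alpha_kG_k$ in (2) by $\log G_k$. When the $M_i$ have no common kernel vector, the average of their first $k$ iterates has error at most $(\log d)/k$.

Can a well-chosen scalar $\alpha_k$ do the work of the matrix logarithm? There are reasons to hope so. Long, non-monotone steps accelerate gradient descent [3], and for commuting $M_i$ a simple rule gives a polylogarithmic bound (Proposition 2 below). Oracle lower bounds cannot answer the question, since the method of [8] uses the same gradient oracle.

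### 1.3 Our Contribution

The answer is negative.

**Theorem 1.** *For every sufficiently large $d$ divisible by $4$, there are $n\le d^{38}$ rank-one positive semi-definite matrices $M_1,\dots,M_n$ with the following property. Run (2) with arbitrary step sizes $\alpha_k\ge0$. Let $K\le 10^{-6}\,d/\log d$, and let $\rho$ be any convex combination of $\rho_0,\dots,\rho_K$. Then:*

1. *$f(\rho)-f^\star>10^{-5}$.*
2. *$\frac12\|\rho-\rho^\star\|_{\operatorname{Tr}}\ge1-d^{-1/4}$ for every minimizer $\rho^\star$.*

The problem is fixed before the step sizes are chosen. The theorem therefore covers exact and non-monotone line searches, Polyak-type rules, random steps, and schedules optimized for this particular problem, with or without averaging of the output. All of them need a number of iterations exponential in the number of qubits.

**Remark.** The data can be regarded as noiseless. Optimality of $\rho^\star$ implies that the operators $M_i/(n\operatorname{Tr}(M_i\rho^\star))$ sum to at most $I$. Complete them to a measurement by adding rank-one operators. Under $\rho^\star$, each original outcome has probability $1/n$ and each added outcome has probability zero. Up to a constant, $f$ is thus the negative log-likelihood of exact outcome frequencies.

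Two upper bounds calibrate Theorem 1. Their proofs use standard tools and are given in Section 3.

**Proposition 2.** *Let $d\ge2$ and $\varepsilon\in(0,1]$. For every problem (1), the iteration (2) achieves $f(\rho_K)-f^\star\le\varepsilon$ within*

1. *$K=O(\varepsilon^{-1}d\log d)$ iterations with Armijo line search, where the constant depends only on $\bar\alpha,r,\tau$;*
2. *$K=O(\varepsilon^{-2}\log^2d)$ iterations with $\alpha_k=1/(2\|G_k\|)$, if the $M_i$ commute.*

Hence, at any fixed accuracy $\varepsilon\le10^{-5}$, no choice of non-negative step sizes improves the worst-case iteration count of Armijo line search by more than a factor $O(\log^2d)$. Statement 2 shows that the lower bound needs non-commutativity.

Theorem 1 is asymptotic, and its constants are not optimized. It does not address Pauli measurements, other starting points, negative steps, or momentum.

### 1.4 Notations

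We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\operatorname{Tr}}$ for the trace norm, and $\langle A,B\rangle=\operatorname{Tr}(A^HB)$. The symbol $\propto$ means equality after normalizing the trace, or the sum of the entries of a vector, to one. The matrix $E_j=e_je_j^T$ projects onto the $j$-th coordinate. The quantum relative entropy is $D(\rho,\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. Logarithms are natural.

In Section 2, $m=d/4$ is sufficiently large. The threshold on $m$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the step sizes.

## 2 Proof of Theorem 1

We first work with one qubit and a classical register of size $m$. The minimizer is concentrated on a *target* coordinate of the register. A *decoy* coordinate initially grows faster than the target. This forces a constant fraction of the total step length to be taken after the qubit has become almost pure.

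From then on, the direction of the qubit records the total step length, like a clock. At each reading, the gradient has size of order $\Lambda\asymp m/\log m$ on some *trap* coordinate. A long step lifts that trap above the target. Short steps move the clock to a new trap before they can reduce the large gradient.

Section 2.1 defines the problem. Section 2.2 analyzes the clock, and Section 2.3 shows that the large gradient persists. Section 2.4 counts the iterations and passes to rank-one operators.

### 2.1 Preliminaries

Set

$$
L=\log m,\quad N=\lfloor m/8\rfloor,\quad \nu=10^{-4},\quad \kappa=m^{-6},\quad \delta=m^{-36},\quad \mu=\lceil\sqrt m\rceil .
$$

Define $\gamma>0$ by $(1+\gamma)^N=m^4$, and let $\Lambda=\lfloor1/(100\gamma)\rfloor$. Then

$$
\gamma=(32+o(1))\frac Lm,\qquad \Lambda=(1+o(1))\frac{m}{3200L}.
$$

**The register.** The coordinates $1,\dots,2N$ of $\mathbb C^m$ are the traps. The target is $\mathrm{tar}=2N+1$, and the decoy is $\mathrm{dec}=2N+2$. The remaining coordinates, at least $m/2$ in number, form the background. Let $S=\operatorname{diag}(s_1,\dots,s_m)$, where

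$$
s_j=-\frac12-\frac{j}{4N}\quad(j\le2N),\qquad s_{\mathrm{tar}}=\nu,\qquad s_j=0\quad\text{otherwise}.
$$

**The qubit.** Let

$$
P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q=I-P,\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=Q-\kappa X .
$$

Each trap has a center $c_j$ and a width $\eta_j$:

$$
c_j=(1+\gamma)^{-j},\quad \eta_j=\gamma c_j\quad(j\le N);\qquad c_j=0,\quad\eta_j=m^{-4}\quad(N<j\le2N).
$$

Put $v_j=(\kappa c_j,-1)^T$ and $V_j=(\kappa\eta_j)^{-2}v_jv_j^T$. Since $\eta_j\ge m^{-5}$, we have $\|V_j\|\le2m^{22}$.

**The loss.** On $\mathbb C^2\otimes\mathbb C^m$, take the following matrices and weights.

| Matrix $J$ | Weight $w_J$ |
|---|---|
| $J_\pm=4I+P\otimes I+I\otimes S\pm B\otimes I$ | $1$ each |
| $J_j=I+V_j\otimes I+\delta^{-1}I\otimes E_j$, for $1\le j\le2N$ | $\Lambda\delta$ each |
| $J_{\mathrm{dec}}=I+\mu\, I\otimes E_{\mathrm{dec}}$ | $4\nu/\mu$ |

Every $J$ satisfies $J\ge I$, and the total weight is $W=2+O(m^{-1/2})$. For a density matrix $\omega$, define

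$$
F(\omega)=-\frac1W\sum_Jw_J\log\operatorname{Tr}(J\omega),\qquad \theta(\omega)=\operatorname{Tr}[(I\otimes E_{\mathrm{tar}})\omega].
$$

Write $\operatorname{Tr}(J_\pm\omega)=R(\omega)\pm\beta(\omega)$, where $\beta(\omega)=\operatorname{Tr}[(B\otimes I)\omega]$. Then

$$
3\le R(\omega)\le5+\nu\theta(\omega),\qquad-\kappa\le\beta(\omega)\le1+\kappa. \tag{4}
$$

A small loss requires a large mass $\theta$ on the target.

**Lemma 3.** *Let $\omega^\circ=P\otimes E_{\mathrm{tar}}$. For every density matrix $\omega$,*

$$
F(\omega)-F(\omega^\circ)\ge\frac\nu6\,(1-\theta(\omega))-O(Lm^{-1/2}).
$$

*Proof.* The matrices other than $J_\pm$ have total weight $O(m^{-1/2})$ and satisfy $0\le\log\operatorname{Tr}(J\omega)=O(L)$. Hence $F=-\frac12\log(R^2-\beta^2)+O(Lm^{-1/2})$ uniformly. At $\omega^\circ$, we have $R=5+\nu$ and $\beta=0$. The claim follows from (4) and the inequality $\log\frac{5+\nu}{5+\nu\theta}\ge\frac{\nu(1-\theta)}{5+\nu}$. ∎

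**The iterates.** Fix any step sizes $\alpha_k\ge0$. Let $\omega_k$ be the EG iterates for $F$, starting from $I/(2m)$. With $R_k=R(\omega_k)$ and $\beta_k=\beta(\omega_k)$, set

$$
a_k=\frac{\alpha_k}W,\qquad h_k=\frac{2R_ka_k}{R_k^2-\beta_k^2},\qquad t_k=\sum_{i<k}h_i,\qquad b_k=\sum_{i<k}\frac{h_i\beta_i}{R_i}.
$$

We call $t_k$ the *time*. By (4),

$$
h_k\le a_k\le3h_k,\qquad-\kappa t_k\le b_k\le t_k/2. \tag{5}
$$

In step $k$, the matrices $J_\pm$ together add $h_k[4I+P\otimes I+I\otimes S-(\beta_k/R_k)B\otimes I]$ to the exponent. Moreover, every $J$ is the sum of an operator on the qubit and a diagonal operator on the register. Therefore

$$
\omega_k=\sigma_k\otimes\operatorname{diag}(p_k),\qquad \sigma_k\propto e^{A_k},\qquad p_k(j)\propto e^{\ell_k(j)},
$$

where $A_k$ and the *levels* $\ell_k(j)$ are as follows. For a trap $j$, write

$$
g_k(j):=\frac1{\operatorname{Tr}(J_j\omega_k)}=\frac{1}{1+\operatorname{Tr}(V_j\sigma_k)+p_k(j)/\delta}\le1. \tag{6}
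$$

Then

$$
A_k=t_kP-b_kB+\Delta_k,\qquad \Delta_k=\Lambda\delta\sum_{i<k}a_i\sum_{j\le2N}g_i(j)V_j, \tag{7}
$$

$$
\ell_k(j)=s_jt_k+\Lambda\sum_{i<k}a_ig_i(j)\qquad(j\le2N), \tag{8}
$$

$$
\ell_k(\mathrm{tar})=\nu t_k,\qquad\ell_k(\mathrm{dec})=\sum_{i<k}\frac{4\nu a_i}{1+\mu p_i(\mathrm{dec})}\le12\nu t_k. \tag{9}
$$

The matrix $\Delta_k$ is real symmetric, and

$$
\|\Delta_k\|\le12N\Lambda m^{-14}t_k\le\kappa^2t_k. \tag{10}
$$

The background levels are zero, so for every coordinate $j$,

$$
p_k(j)\le\frac2m\,e^{\ell_k(j)}. \tag{11}
$$

### 2.2 A Qubit Clock

In this subsection and the next, suppose that the time reaches $24L$, and let $k_1$ be the first index with $t_{k_1}\ge24L$. Define

$$
b=\sum_{i<k_1}\frac{h_i\operatorname{Tr}(Q\sigma_i)}{R_i},\qquad y_k=\frac b{t_k+b}\quad(k\ge k_1).
$$

The number $y_k$ is the reading of the clock. It is non-increasing in $k$, whatever the step sizes. The response of trap $j$ to a reading $y$ is described by

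$$
\varphi_j(y)=\Big[1+\Big(\frac{y-c_j}{\eta_j}\Big)^2\Big]^{-1}.
$$

**Lemma 4.** *We have $1/400\le b\le t_{k_1}/3$. For every $k\ge k_1$ and every trap $j$,*

$$
\frac12\varphi_j(y_k)\le\frac1{1+\operatorname{Tr}(V_j\sigma_k)}\le2\varphi_j(y_k).
$$

*Proof.* The upper bound on $b$ follows from $R_i\ge3$. If $t_i\le1$, then $\|A_i\|\le2$ by (5), (7), and (10). Hence $\operatorname{Tr}(Q\sigma_i)\ge1/(1+e^4)\ge1/56$. All such indices $i$ precede $k_1$, and their $h_i$ sum to more than $1$. As $R_i\le6$, we get $b\ge1/336$.

Now let $k\ge k_1$, and put $z_k=b_k/(t_k+b_k)\in[-1,1]$. By (5), (7), and (10),

$$
A_k+b_kI=(t_k+b_k)\left[P+\kappa z_kX+O(\kappa^2)\right].
$$

The real symmetric matrix in brackets has eigenvalues $1+O(\kappa)$ and $O(\kappa)$. Write its top eigenvector as $(1,x_k)^T$. The second row of the eigenvalue equation gives $x_k=\kappa z_k+O(\kappa^2)$. The eigenvalue gap of $A_k$ is at least $(1-O(\kappa))t_k\ge24L-1$. Thus, in operator norm,

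$$
\sigma_k=\frac1{1+x_k^2}\begin{pmatrix}1&x_k\\x_k&x_k^2\end{pmatrix}+O(m^{-24}). \tag{12}
$$

In particular, $\operatorname{Tr}(Q\sigma_k)=O(\kappa^2)$ for all $k\ge k_1$. It follows that

$$
b_k-b=\sum_{k_1\le i<k}\frac{h_i\operatorname{Tr}(Q\sigma_i)}{R_i}-\kappa\sum_{i<k}\frac{h_i\operatorname{Tr}(X\sigma_i)}{R_i}=O(\kappa t_k).
$$

Therefore $z_k=y_k+O(\kappa)$ and $x_k=\kappa y_k+O(\kappa^2)$.

Let $\xi=(y_k-c_j)/\eta_j$. Using (12), $\kappa/\eta_j\le m^{-1}$, and $\|V_j\|\le2m^{22}$, we obtain

$$
1+\operatorname{Tr}(V_j\sigma_k)=1+\frac{(\xi+O(m^{-1}))^2}{1+x_k^2}+O(m^{-2})=(1+O(m^{-1}))(1+\xi^2).
$$

The last equality uses $2|\xi|\le1+\xi^2$. ∎

### 2.3 Persistence of a Large Gradient

Before time $24L$, the traps have almost no effect.

**Lemma 5.** *If $k<k_1$, then $g_k(j)\le m^{-10}$ for every trap $j$.*

*Proof.* Suppose that the claim holds for all indices below $k$. By (8), every trap satisfies

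$$
-t_k\le\ell_k(j)\le-t_k/2+3\Lambda m^{-10}t_k\le0 .
$$

By (9), all levels then lie in $[-t_k,12\nu t_k]$. Since $t_k<24L$, we have $p_k(j)\ge m^{-1}e^{-(1+12\nu)t_k}\ge m^{-26}$. Thus $g_k(j)\le\delta/p_k(j)\le m^{-10}$. ∎

The next proposition is the core of the proof.

**Proposition 6.** *If $t_k\ge150L$ and $k\le N-2$, then $g_k(j)\ge1/5$ for some trap $j$.*

*Proof.* By (6) and Lemma 4, it suffices to find a trap $j$ with

$$
\varphi_j(y_k)\ge1/2\qquad\text{and}\qquad p_k(j)\le\delta. \tag{13}
$$

**Case 1: $y_k\ge m^{-4}$.** We use the first trap whose center the clock has not passed. Since $c_N=m^{-4}$ and $y_k<1$, there is a $j\le N$ with $c_j\le y_k<(1+\gamma)c_j$. For this trap, $\varphi_j(y_k)\ge1/2$.

Put $u_i=t_i+b$ and $\bar u=b/c_j$. As $b\le t_k/3$,

$$
u_k\le\bar u<(1+\gamma)u_k\le2t_k .
$$

For $k_1\le i<k$,

$$
\frac{y_i-c_j}{\eta_j}=\frac{\bar u-u_i}{\gamma u_i}\ge\frac{\bar u-u_i}{\gamma\bar u}\ge0 .
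$$

We have $h_i=u_{i+1}-u_i$. A left Riemann sum of an increasing function is at most its integral, for any partition. Hence

$$
\sum_{k_1\le i<k}h_i\varphi_j(y_i)\le\int_{-\infty}^{\bar u}\frac{\mathrm du}{1+\big(\frac{\bar u-u}{\gamma\bar u}\big)^2}=\frac{\pi\gamma\bar u}2\le\pi\gamma t_k .
$$

Combine this with (5), (8), Lemmas 4 and 5, and $\Lambda\gamma\le1/100$:

$$
\ell_k(j)\le-\frac{t_k}2+3\Lambda\left(m^{-10}+2\pi\gamma\right)t_k\le-\frac{t_k}4 .
$$

By (11), $p_k(j)\le m^{-150/4}\le\delta$. This proves (13).

**Case 2: $y_k<m^{-4}$.** Every trap $j>N$ now satisfies $\varphi_j(y_k)\ge1/2$. Also $\frac43t_k\ge t_k+b>bm^4$, so $t_k\ge m^2$. We show that the levels of these traps are widely separated, and that each iteration disturbs this pattern for at most one more trap.

The traps $j>N$ share the matrix $V_{2N}$. Define

$$
\bar g_i=\frac1{1+\operatorname{Tr}(V_{2N}\sigma_i)},\qquad C_i=\Lambda\sum_{l<i:\ t_l\ge m^2}a_l\bar g_l .
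$$

We claim that, for $0\le i\le k$,

$$
|\ell_i(j)-s_jt_i-C_i|\le t_i/m^2\qquad\text{whenever }N+i<j\le2N. \tag{14}
$$

First note a consequence. Suppose that (14) holds at $i$ and that $t_i\ge m^2$. For $N+i+1<j\le2N$,

$$
\ell_i(j)-\ell_i(N+i+1)\le-\frac{t_i}{4N}+\frac{2t_i}{m^2}\le-m,\qquad\text{so}\qquad p_i(j)\le e^{-m}. \tag{15}
$$

We prove (14) by induction, the case $i=0$ being trivial. Assume it at some $i<k$, and let $N+i+1<j\le2N$. It suffices to show that the expression inside the absolute value changes by at most $h_i/m^2$ in step $i$.

- Suppose that $t_i<m^2$. If $i<k_1$, Lemma 5 gives $g_i(j)\le m^{-10}$. If $i\ge k_1$, Lemma 4 gives $y_i\ge1/(600m^2)$, and hence $g_i(j)\le2m^{-8}/y_i^2=O(m^{-4})$. In both cases, the change is $\Lambda a_ig_i(j)=O(m^{-3})h_i$.
- Suppose that $t_i\ge m^2$. By (6) and (15), $0\le\bar g_i-g_i(j)\le p_i(j)/\delta\le m^{36}e^{-m}$. The change has absolute value at most $3\Lambda m^{36}e^{-m}h_i$.

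Both bounds are at most $h_i/m^2$, so (14) holds. Since $k\le N-2$, we may apply (15) with $i=k$ and $j=2N$. This gives $p_k(2N)\le e^{-m}\le\delta$, which proves (13). ∎

### 2.4 Proof of Theorem 1

We first count the iterations needed to reach the target.

**Proposition 7.** *For all non-negative step sizes and all $K\le\Lambda/20$, we have $\theta(\omega_K)\le m^{-1/3}$.*

*Proof.* Suppose that $\theta(\omega_K)=p_K(\mathrm{tar})>m^{-1/3}$. By (11), $\nu t_K\ge\frac23L-\log2\ge L/3$. As $p_K(j)\le1$, every coordinate satisfies

$$
\ell_K(j)\le\nu t_K+L/3\le2\nu t_K. \tag{16}
$$

Let $k_2$ be the first index with $t_{k_2}\ge150L$. Then $k_2\le K$, because $t_K\ge L/(3\nu)>150L$.

For $i<k_2$, (9) gives $\ell_i(\mathrm{dec})\le0.18L$. By (11), $\mu p_i(\mathrm{dec})\le2\mu m^{-0.82}\le1/3$. Using (9) again, together with $a_i\ge h_i$, we get $\ell_K(\mathrm{dec})\ge3\nu t_{k_2}$. Comparison with (16) yields

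$$
t_{k_2}\le\tfrac23t_K. \tag{17}
$$

Now let $k_2\le k<K$. Since $K\le\Lambda/20\le N-2$, Proposition 6 provides a trap $j$ with $g_k(j)\ge1/5$. By (8) and (16),

$$
2\nu t_K\ge\ell_K(j)\ge-t_K+\Lambda h_k/5 .
$$

Thus $h_k\le6t_K/\Lambda$. Summing over these $k$ and using (17) gives $t_K/3\le6Kt_K/\Lambda$. Hence $K\ge\Lambda/18$, a contradiction. ∎

**Passing to rank-one operators.** We purify each $J$ and then symmetrize. Each $J$ is block diagonal: $J=\sum_{j=1}^mJ^{(j)}\otimes E_j$, with positive definite $2\times2$ blocks. Add an auxiliary qubit as the first tensor factor, so that the dimension becomes $4m=d$. Choose $\psi^{(j)}\in\mathbb C^2\otimes\mathbb C^2$ such that the partial trace of $\psi^{(j)}\psi^{(j)H}$ over the auxiliary qubit is $J^{(j)}$. Set $\psi_J=\sum_j\psi^{(j)}\otimes e_j$.

Let $Z$ be the diagonal matrix of the $m$ distinct $m$-th roots of unity. Let $\mathcal U$ consist of the $4m$ unitaries $Y\otimes I\otimes Z^l$, where $Y$ is the identity or a Pauli matrix and $0\le l<m$. They form a group up to phases. The average

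$$
\mathcal T(A)=\frac1{4m}\sum_{U\in\mathcal U}UAU^H
$$

replaces the auxiliary qubit by $I/2$ and removes the off-diagonal blocks of the register. In particular, $\mathcal T(\psi_J\psi_J^H)=(I/2)\otimes J$.

The list $M_1,\dots,M_n$ consists of the matrices $U\psi_J\psi_J^HU^H$, for all $J$ and all $U\in\mathcal U$, each repeated $2500\mu m^{36}w_J$ times. These multiplicities are integers, and $n=O(m^{37.5})\le d^{38}$.

Let $\omega$ be block diagonal and $\rho=(I/2)\otimes\omega$. Then $\rho$ commutes with every $U\in\mathcal U$, so $\operatorname{Tr}(U\psi_J\psi_J^HU^H\rho)=\operatorname{Tr}(J\omega)/2$. Therefore

$$
f(\rho)=F(\omega)+\log2,\qquad f'(\rho)=I\otimes F'(\omega). \tag{18}
$$

By induction, the iterates (2) are $\rho_k=(I/2)\otimes\omega_k$, with the same step sizes.

Finally, $\Lambda/20=(1+o(1))\,d/(256000\log d)\ge10^{-6}d/\log d$. By Proposition 7, the convex combination in Theorem 1 has the form $\rho=(I/2)\otimes\omega$, with $\omega$ block diagonal and $\theta(\omega)\le m^{-1/3}$.

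**Proof of Statement 1.** By (18) and Lemma 3,

$$
f(\rho)-f^\star\ge F(\omega)-F(\omega^\circ)\ge\nu/6-o(1)>10^{-5}.
$$

**Proof of Statement 2.** Let $\rho^\star$ be a minimizer. The loss $f$ is convex and invariant under conjugation by $\mathcal U$, so $\mathcal T(\rho^\star)=(I/2)\otimes\omega^\star$ is also a minimizer. By (18), $F(\omega^\star)\le F(\omega^\circ)$. Lemma 3 then gives $\theta(\omega^\star)\ge1-O(Lm^{-1/2})$.

The projection $I\otimes I\otimes E_{\mathrm{tar}}$ commutes with $\mathcal U$. Its expectation is therefore $\theta(\omega^\star)$ under $\rho^\star$, and $\theta(\omega)$ under $\rho$. Consequently,

$$
\tfrac12\|\rho-\rho^\star\|_{\operatorname{Tr}}\ge\theta(\omega^\star)-\theta(\omega)\ge1-2m^{-1/3}\ge1-d^{-1/4}. \qquad∎
$$

## 3 Upper Bounds: Proof of Proposition 2

We return to an arbitrary problem (1). Write $H_k=\sum_{i<k}\alpha_iG_i\ge0$, so that $\rho_k\propto e^{H_k}$, and let $\Phi_k=\log\operatorname{Tr}e^{H_k}$. Since $\langle G_k,\rho_k\rangle=1$, we have $\|G_k\|\ge1$. Direct calculation gives

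$$
D(\rho_k,\rho_{k+1})=\Phi_{k+1}-\Phi_k-\alpha_k, \tag{19}
$$

$$
D(\rho_k,\rho_{k+1})+D(\rho_{k+1},\rho_k)=\alpha_k\langle G_k,\rho_{k+1}-\rho_k\rangle. \tag{20}
$$

We use the monotonicity of relative entropy under measurements [9]: if $\Pi_i\ge0$ and $\sum_i\Pi_i=I$, then the Kullback–Leibler divergence between the distributions $(\operatorname{Tr}\Pi_i\rho)_i$ and $(\operatorname{Tr}\Pi_i\sigma)_i$ is at most $D(\rho,\sigma)$.

**Lemma 8.** *If $\alpha_k\|G_k\|\le1-\tau$, then (3) holds.*

*Proof.* Let $\Pi_i=M_i/(n\|G_k\|\operatorname{Tr}(M_i\rho_k))$ for $1\le i\le n$, and let $\Pi_0=I-G_k/\|G_k\|$. Put $q_i=\operatorname{Tr}(\Pi_i\rho_k)$ and $q_i'=\operatorname{Tr}(\Pi_i\rho_{k+1})$. Then

$$
f(\rho_{k+1})-f(\rho_k)+\langle G_k,\rho_{k+1}-\rho_k\rangle=\|G_k\|\sum_{i=1}^n\Big(q_i\log\frac{q_i}{q_i'}-q_i+q_i'\Big).
$$

Adding the non-negative term with $i=0$ turns the sum into the Kullback–Leibler divergence. The right-hand side is thus at most $\|G_k\|D(\rho_k,\rho_{k+1})$. By (20), this is at most $(1-\tau)\langle G_k,\rho_{k+1}-\rho_k\rangle$. ∎

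**Lemma 9.** *Suppose that $0<\alpha_k\le\bar\alpha$ and (3) hold for all $k<K$, and that $f(\rho_K)-f^\star>\varepsilon$. Then*

$$
\|H_K\|\le\Phi_K\le\Gamma:=2(1+\bar\alpha/\tau)\,\varepsilon^{-1}\log d .
$$

*Proof.* Let $T=\sum_{k<K}\alpha_k$. By (3) and (20), the loss is non-increasing, and

$$
D(\rho_k,\rho_{k+1})\le(\bar\alpha/\tau)\,[f(\rho_k)-f(\rho_{k+1})].
$$

Also $f(\rho_0)-f^\star\le\log d$, because $\rho^\star\le d\rho_0$. Summing (19) gives $\Phi_K\le T+(1+\bar\alpha/\tau)\log d$.

By convexity, $\langle G_k,\rho^\star\rangle\ge1+f(\rho_k)-f^\star\ge1+\varepsilon$ for $k<K$. Hence $(1+\varepsilon)T\le\|H_K\|\le\Phi_K$. The two bounds imply $T\le\Gamma/2$, and then $\Phi_K\le\Gamma$. ∎

In both proofs below, we assume that $f(\rho_K)-f^\star>\varepsilon$ and bound $K$.

**Proof of Statement 1.** By Lemma 8, the line search terminates with $\alpha_k\|G_k\|\ge c:=\min\{\bar\alpha,r(1-\tau)\}$. Since $G_k\ge0$, Lemma 9 gives $cK\le\operatorname{Tr}H_K\le d\,\Gamma$.

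**Proof of Statement 2.** We use a phase argument of the kind used by Young [15]. Take the $M_i$ to be diagonal. Lemmas 8 and 9 apply with $\bar\alpha=\tau=1/2$. The diagonal matrices

$$
\hat G_k:=e^{-\Phi_k}G_k=\frac1n\sum_i\frac{M_i}{\operatorname{Tr}(M_ie^{H_k})}
$$

are entrywise non-increasing in $k$, because $e^{H_k}$ is entrywise non-decreasing. For $k\le K$, they satisfy $e^{-\Gamma}\le\|\hat G_k\|\le1$. Moreover, $H_{k+1}-H_k=\hat G_k/(2\|\hat G_k\|)$.

Group the indices $k<K$ by the value of $\lfloor-\log\|\hat G_k\|\rfloor$. This gives at most $\Gamma+1$ groups of consecutive indices. In one group, choose a diagonal position at which $\hat G_k$ is largest at the last index of the group. By monotonicity, that entry of $H_k$ grows by at least $1/(2e)$ in every step of the group. It never exceeds $\Gamma$, so $K\le2e\,\Gamma(\Gamma+1)$. ∎

## 4 A Historical Remark

The last proof relies on the fact that $\operatorname{Tr}(Me^H)$ increases with $H$ when the matrices commute. Allen-Zhu, Lee, and Orecchia [2] explain how the failure of this property for general matrices invalidated earlier analyses of positive semi-definite programming solvers. Their own solver avoids it by a new matrix inequality and a truncated gradient. Theorem 1 shows that, for the iteration (2), non-commutativity changes the worst-case complexity itself.

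Our clock uses the fact that the eigenvalues of a qubit iterate can concentrate much faster than its eigenvectors align. Su, Vlatakis-Gkaragkounis, and Xiong [12] use this effect to prove lower bounds for optimistic matrix multiplicative weights in quantum games. The induction in Case 2 of Proposition 6, which gives up one coordinate per iteration, is in the spirit of the classical chain constructions [11].

Dragomir, Taylor, d'Aspremont, and Bolte [5] proved an $\Omega(1/k)$ lower bound for Bregman first-order methods under relative smoothness, a condition introduced for such methods in [4]. Aguirre and Ostrovskii [1] proved an $\Omega(1/k)$ oracle bound under smoothness relative to the Shannon and von Neumann entropies; their quantum instance is diagonal. Ma and Chen [10] bound the worst-case rate of gradient descent with any predetermined non-negative schedule, a setting in which the hard function may depend on the schedule. We know of no published lower bound for problem (1) in which a single instance is hard for every step-size sequence.
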